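\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\qedbox}{\hfill$\square$}

\begin{document}

\title{An exact criterion for asymptotically cost-free robustness of two-sample Wald-type tests in continuous models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust two-sample Wald-type tests give up some local power in order to bound the effect of contamination at a point. We ask when such a sacrifice is necessary. Consider a smooth parametric model with bounded Lebesgue densities on $\R^d$. Suppose that the contaminating distributions charge $O(K_j)$ dyadic cubes of side $2^{-j}$, where the growth sequence $(K_j)$ is given and the cubes are unknown. If $\sum_j 2^{jd}/K_j^2$ diverges, we construct a Wald-type test with the limiting level and local power that the classical Wald test would have if all outliers were identified and deleted. This holds for any contamination proportion bounded away from one. If the series converges, contamination of order $n^{-1/2}$ from the class lowers the local maximin power, taken over all tests, exactly as much as unrestricted contamination does. The same series decides whether measures in the class can be detected in white noise. For such classes this refines the dimension threshold of Lev, Peled and Peres to a necessary and sufficient condition.
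\end{abstract}

\section{Introduction}

Treatments, biomarkers and production processes are often compared on the basis of two samples that contain gross errors. The usual advice is to buy protection against these errors with some power. This paper determines, in terms of the size of the set on which the errors fall, when the purchase is needed.

Formally, let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_m$ be independent random samples in $\R^d$ from
\begin{equation}
G_i=(1-\eta_i)F_{\theta_i}+\eta_iQ_i,\qquad i=1,2,
\label{EQ:model}
\end{equation}
where $F_\theta$ has density $f_\theta$, $\theta\in\Theta\subset\R^p$, and the distributions $Q_i$ are unknown. For a function $\psi$ with values in $\R^r$, the problem is to test
\[
H_0:\psi(\theta_1,\theta_2)=0\quad\mbox{against}\quad H_1:\psi(\theta_1,\theta_2)\neq0,
\]
or against $\psi>0$ when $r=1$. Complete homogeneity and partial homogeneity with nuisance parameters are special cases.

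\cite{GMBP} proposed Wald-type tests for this problem, built on the minimum density power divergence estimator of \cite{BHHJ} with tuning parameter $\beta$. They study level and power when the $Q_i$ are point masses and the $\eta_i$ are of order $n^{-1/2}$. For $\beta>0$ the effect of the contamination is bounded in common models. It is not zero, however, and the contiguous power falls below that of the classical Wald test.

For unrestricted $Q_i$ a compromise is unavoidable, by the work of \cite{Huber}, \cite{HC} and \cite{Rieder78}. Optimal compromises for bounded-influence tests are given in \cite{HRRS} and \cite{HR}. Recently \cite{RBGB} found the frontier between variance and breakdown point within a large family of minimum divergence estimators. The estimators of \cite{Beran}, \cite{Lindsay} and \cite{GY} combine full efficiency with other kinds of robustness, such as resistance to distant outliers or a high breakdown point.

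Point masses and unrestricted distributions are two extremes, and in a continuous model a point mass reveals itself through ties. We consider the whole range between them. Let $Q_i$ charge $O(K_j)$ dyadic cubes of side $2^{-j}$. Under the regularity conditions of Section \ref{SEC:setup}, only two things can happen, and the series
\begin{equation}
\sum_{j\geq0}\frac{2^{jd}}{K_j^2}
\label{EQ:series}
\end{equation}
decides between them. If it diverges, a Wald-type test tuned to $(K_j)$ behaves asymptotically as though the outliers had been deleted by an oracle. If it converges, the local maximin power under contamination of order $n^{-1/2}$ is the same as for unrestricted $Q_i$. For $K_j\asymp2^{jd/2}j^{a}$, the first case occurs exactly when $a\leq1/2$.

The closest earlier result lies outside robust statistics. \cite{LPP} observe the Fourier coefficients of a measure on the circle in Gaussian noise. They show that measures carried by an unknown set of Hausdorff dimension at most $s$ can be recovered if $s<1/2$, and cannot even be detected if $s>1/2$. The exponent $1/2$, and the idea of hiding a random fractal measure in noise, are therefore theirs. \cite{ADH} give related thresholds for detecting H\"older curves among uniform points. What we add is the exact criterion (\ref{EQ:series}), which separates classes of the critical dimension, and its consequences for efficient testing in an unknown parametric background. We also show that Hausdorff dimension cannot replace covering numbers in the testing problem.

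Section \ref{SEC:thin} constructs the new test. Section \ref{SEC:thick} gives the lower bound and the exact maximin power, allowing different classes in the two samples. Section \ref{SEC:one} treats one-sided alternatives and a normal example, and Section \ref{SEC:noise} treats white noise. Section \ref{SEC:end} contains closing comments. All proofs are in Appendix \ref{APP}.

\subsection{The model and the classes of contamination}
\label{SEC:setup}

The following two assumptions are in force in Sections \ref{SEC:thin}--\ref{SEC:one}.

\medskip\noindent\textbf{Assumption (M):}
\begin{enumerate}
\item The sets $\cX\subset\R^d$ and $\Theta\subset\R^p$ are open. The Lebesgue density $f_\theta(x)$ is positive and continuous on $\cX\times\Theta$ and vanishes for $x\notin\cX$, and $\sup_xf_\theta(x)$ is locally bounded in $\theta$.
\item The map $\theta\mapsto\sqrt{f_\theta}\in L^2(\R^d)$ is one-to-one and twice continuously differentiable, with derivative $\frac12u_\theta\sqrt{f_\theta}$. The Fisher information $I_F(\theta)=\int u_\theta u_\theta^Tf_\theta$ is nonsingular.
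\item A known compact set $\Theta^*\subset\Theta$ contains the true parameters in its interior.
\end{enumerate}
Items 1 and 2 hold, for example, for the univariate and multivariate normal models and for the exponential model. We use a jointly measurable version of $u_\theta(x)$ that vanishes off $\cX$.

\medskip\noindent\textbf{Assumption (H):} $m=m_n$ and $m/(m+n)\to\omega\in(0,1)$. The function $\psi$ is continuously differentiable, and the $p\times r$ matrices $\Psi_i=\partial\psi^T/\partial\theta_i$ have rank $r$.

\medskip
Write $n_1=n$ and $n_2=m$. Fix $\theta_{10},\theta_{20}$ in the interior of $\Theta^*$ with $\psi(\theta_{10},\theta_{20})=0$. For $\Delta=(\Delta_1,\Delta_2)\in\R^{2p}$ we consider the contiguous parameters
\begin{equation}
\theta_i=\theta_{i0}+\Delta_i/\sqrt{n_i},\qquad\mbox{and put}\quad
W(\Delta)=\sqrt\omega\,\Psi_1^T\Delta_1+\sqrt{1-\omega}\,\Psi_2^T\Delta_2,
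\label{EQ:local}
\end{equation}
with $\Psi_i$ evaluated at $(\theta_{10},\theta_{20})$. The local null hypothesis is $W(\Delta)=0$.

Put $b=2^d$. Let $\cD_j$ be the partition of $\R^d$ into half-open dyadic cubes of side $2^{-j}$, called cubes of level $j$. Let $N_j(Q)$ be the number of these cubes that have positive $Q$-measure. Up to constants depending on $d$, this is the covering number of the support of $Q$ at scale $2^{-j}$. Always $N_j\leq N_{j+1}\leq bN_j$, so we call $K=(K_j)_{j\geq0}$ a \emph{gauge} if
\[
K_0=1,\qquad K_j\leq K_{j+1}\leq bK_j.
\]
The associated classes of probability measures are
\[
\cQ(K,C)=\{Q:N_j(Q)\leq CK_j\mbox{ for all }j\},\qquad \cQ(K)=\bigcup_{C\geq1}\cQ(K,C).
\]
We call $K$ \emph{thin} if (\ref{EQ:series}) diverges and \emph{thick} otherwise.

Every class $\cQ(K,1)$ contains all point masses $\wedge_x$. The gauge $K_j=2^{jd/2}$ is thin. Its class contains all distributions on compact sets of upper box dimension below $d/2$ and, for $d\geq2$, all distributions on curves of finite length.

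\section{Thin Contamination: A Fully Efficient Wald-type Test}
\label{SEC:thin}

Let $K$ be thin. We first define an estimator from one sample of size $n$. Choose integers $J=J_n\to\infty$ with $b^J\leq n^{1/4}$, and put
\[
S=\sum_{j=0}^J\frac{b^j}{K_j^2},\qquad \ell=3+\lfloor\log\log(3+S)\rfloor,\qquad \rho=\frac{S^{1/16}}{\sqrt n},\qquad n'=\lfloor n/\ell\rfloor .
\]
Split the sample into blocks of sizes $n'$, $n'$ and $n-2n'$, with empirical distributions $P_1,P_2,P_3$. We treat the uncontaminated proportion $\kappa$ as a parameter and write
\[
\tau=(\kappa,\theta),\qquad g_\tau=\kappa f_\theta,\qquad s_\tau=(1/\kappa,\,u_\theta^T)^T.
\]
Densities are identified with the measures they define.

\medskip\noindent\emph{Step 1 (pilot).} Let $\cP$ consist of the level $\ell$ cubes in $[-\ell,\ell)^d$. Choose $\tilde\tau\in[0,1]\times\Theta^*$ to maximize $\kappa$ subject to
\begin{equation}
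\sum_{D\in\cP}\big(g_\tau(D)-P_1(D)\big)_+\leq\rho .
\label{EQ:pilot}
\end{equation}
Write $\tilde g=g_{\tilde\tau}$ and $\tilde s=s_{\tilde\tau}$.

\medskip\noindent\emph{Step 2 (locating the contamination).} For $D\in\cD_\ell$ and signed measures $\nu,\nu'$, let
\begin{equation}
\langle\nu,\nu'\rangle_D=\sum_{j=\ell}^J\frac{b^j}{K_j}\sum_{B\in\cD_j,\,B\subset D}\nu(B)\nu'(B).
\label{EQ:inner}
\end{equation}
Summing over ordered pairs from the second block, compute
\[
U_D=\frac1{n'-1}\sum_{i\neq k}\langle\wedge_{X_i}-\tilde g,\ \wedge_{X_k}-\tilde g\rangle_D .
\]
Let $A$ be the union of the cubes $D\in\cD_\ell$ with $U_D>S^{3/4}$.

\medskip\noindent\emph{Step 3 (scoring outside $A$).} Put $v=\tilde s\,1\{|\tilde s|\leq\ell\}\,1_{A^c}$ and $H=\int v\tilde s^T\tilde g$, and define
\[
\widehat\tau=(\widehat\kappa,\widehat\theta)=\tilde\tau+H^{-1}\Big(\int v\,dP_3-\int v\tilde g\Big).
\]
If this is undefined or lies outside $(0,\infty)\times\Theta$, use any fixed point of that set.

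\medskip
The pilot is modelled on the mixture index of fit of \cite{RCL}. Weighted quadratic statistics such as $U_D$ are standard in minimax detection \citep{IS}, and Step 3 is Le Cam's one-step construction. The gauge enters through the weights in (\ref{EQ:inner}). Near the boundary of (\ref{EQ:series}) the evidence at any one fine scale is negligible, and these weights accumulate it over all scales.

Apply the construction to each sample, and define
\[
T_{m,n}=\frac{nm}{n+m}\,\widehat\psi^{\,T}\widehat\Sigma^{-1}\widehat\psi,\qquad
\widehat\Sigma=\frac{m}{m+n}\frac{\widehat\Psi_1^TI_F(\widehat\theta_1)^{-1}\widehat\Psi_1}{\widehat\kappa_1}
+\frac{n}{m+n}\frac{\widehat\Psi_2^TI_F(\widehat\theta_2)^{-1}\widehat\Psi_2}{\widehat\kappa_2}.
\]
Here $\widehat\psi$ and $\widehat\Psi_i$ are evaluated at $(\widehat\theta_1,\widehat\theta_2)$. We reject $H_0$ when $T_{m,n}$ exceeds the $(1-\alpha)$-quantile of $\chi^2_r$. For $r=1$, the one-sided test rejects when $T^+_{m,n}=\mathrm{sgn}(\widehat\psi)\sqrt{T_{m,n}}$ exceeds $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

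\subsection{Asymptotic Properties}

\begin{theorem}\label{THM:est}
Let $K$ be thin. Suppose the sample comes from $(1-\eta_n)F_{\theta_n}+\eta_nQ_n$, where $\theta_n\to\theta_0$ in the interior of $\Theta^*$, $\eta_n\to\eta\in[0,1)$, and
\begin{equation}
N_j(Q_n)\leq CK_j\quad\mbox{for all }j\leq J_n,
\label{EQ:cover}
\end{equation}
with $C$ independent of $n$. Then $\widehat\kappa\to1-\eta$ in probability, and
\[
\sqrt n\,(\widehat\theta-\theta_n)\law N\big(0,\ (1-\eta)^{-1}I_F(\theta_0)^{-1}\big).
\]
\end{theorem}

This is the limit law of an efficient estimator computed from the uncontaminated observations alone. Neither $C$ nor $\eta$ has to be known, and the outliers may be a majority. The support of $Q_n$ may move with $n$. Since (\ref{EQ:cover}) involves only $j\leq J_n$, the distribution $Q_n$ may also be absolutely continuous, for instance a cluster of diameter $2^{-J_n}$.

\begin{corollary}\label{COR:wald}
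Consider (\ref{EQ:model}) with the parameters (\ref{EQ:local}). Suppose each sample satisfies the conditions of Theorem \ref{THM:est} for its own thin gauge, with limiting contamination proportions $\bar\eta_1,\bar\eta_2<1$. Put
\[
\Sigma(\bar\eta_1,\bar\eta_2)=\frac{\omega}{1-\bar\eta_1}\Psi_1^TI_F(\theta_{10})^{-1}\Psi_1+\frac{1-\omega}{1-\bar\eta_2}\Psi_2^TI_F(\theta_{20})^{-1}\Psi_2 .
\]
Then $T_{m,n}\law\chi^2_r\big(W(\Delta)^T\Sigma(\bar\eta_1,\bar\eta_2)^{-1}W(\Delta)\big)$. If $r=1$, then $T^+_{m,n}$ is asymptotically normal with mean $W(\Delta)/\sqrt{\Sigma(\bar\eta_1,\bar\eta_2)}$ and variance one.
\end{corollary}

\subsection{Power and Level Influence Functions}

From now on $\eta_i=\varepsilon_i/\sqrt{n_i}$ with fixed $\varepsilon_i\geq0$, and $\Sigma=\Sigma(0,0)$. By Corollary \ref{COR:wald}, the limiting level and power of the new tests are those of the classical Wald tests on clean data, whatever the $\varepsilon_i$. Because the corollary allows arbitrary sequences of contaminating distributions, the convergence is uniform over $Q_1,Q_2\in\cQ(K,C)$. In particular it is uniform over all point masses.

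\cite{GMBP} evaluate power and level influence functions by differentiating the limiting rejection probability at $\varepsilon=0$. Evaluated in this way, they vanish identically for $T_{m,n}$ and $T^+_{m,n}$, for contamination in either sample or in both, and no contiguous power is lost. We make no such claim for derivatives taken before the limit in $n$.

\section{Thick Contamination: A Lower Bound for All Tests}
\label{SEC:thick}

A \emph{step distribution} has a density that is constant on each of finitely many dyadic cubes of a common level, whose closures lie in $\cX$, and is zero elsewhere. The next lemma says that a thick class can imitate any step distribution, at all sample sizes at once.

\begin{lemma}\label{LEM:cantor}
Let $K$ be thick, let $Q^0$ be a step distribution, and let $\varepsilon\geq0$ and $\gamma>0$. Write $G_{n,\theta,Q}=(1-\varepsilon/\sqrt n)F_\theta+(\varepsilon/\sqrt n)Q$. There are a constant $C$ and a random $Q\in\cQ(K,C)$ such that
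\[
d_{TV}\Big(E\big[G_{n,\theta,Q}^{\otimes n}\big],\ G_{n,\theta,Q^0}^{\otimes n}\Big)\leq\gamma
\qquad\mbox{for all }n\geq4\varepsilon^2\mbox{ and }\theta\in\Theta^*.
\]
\end{lemma}

Give the two samples gauges $K^{(1)}$ and $K^{(2)}$, and let $\mathbb Q=\cQ(K^{(1)})\times\cQ(K^{(2)})$. For $Q=(Q_1,Q_2)$, let $E_{\Delta,Q}$ denote expectation under (\ref{EQ:model}) and (\ref{EQ:local}). A sequence $\varphi=(\varphi_n)$ of possibly randomized tests is \emph{valid} at level $\alpha\in(0,1)$ if
\[
\limsup_nE_{\Delta,Q}\varphi_n\leq\alpha\quad\mbox{whenever }W(\Delta)=0\mbox{ and }Q\in\mathbb Q.
\]
Its \emph{guaranteed power} at $\delta\in\R^r\setminus\{0\}$ is
\[
\pi_\varphi(\delta)=\inf_{W(\Delta)=\delta}\ \inf_{Q\in\mathbb Q}\ \liminf_nE_{\Delta,Q}\varphi_n .
\]
Here $Q$ is held fixed as $n$ grows, which makes the impossibility results stronger.

For a centred square integrable variable $y$, define its clipped version $[y]_\varepsilon$ as follows. Put $[y]_0=y$. For $\varepsilon>0$ put
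\[
[y]_\varepsilon=\max\{c',\min(y,c'')\},
\]
where $c'=c''=0$ if $Ey_+\leq\varepsilon$, and otherwise $c'<0<c''$ solve $E(y-c'')_+=E(c'-y)_+=\varepsilon$. Let $u_i=u_{\theta_{i0}}$, regarded as a random vector under $F_i=F_{\theta_{i0}}$.

\begin{theorem}\label{THM:env}
Put $\varepsilon_i^*=0$ if $K^{(i)}$ is thin and $\varepsilon_i^*=\varepsilon_i$ if $K^{(i)}$ is thick. For every $\delta\neq0$,
\[
\max_{\varphi\ \mathrm{valid}}\pi_\varphi(\delta)=\Phi\big(\Lambda(\delta)-z_{1-\alpha}\big),\qquad
\Lambda(\delta)^2=\min_{W(t_1,t_2)=\delta}\ \sum_{i=1}^2\int[t_i^Tu_i]_{\varepsilon_i^*}^2\,dF_i .
\]
The maximum is unchanged if each thick class is replaced by the class of all probability measures.
\end{theorem}

For unrestricted contamination, obtaining a maximin test by projecting the score is due to \cite{Rieder78,Rieder00}, following \cite{HC}. The new content is that the gauge enters only through the convergence of (\ref{EQ:series}). As in that theory, the result is local: the maximizing test may depend on $\theta_{i0}$, $\varepsilon_i$ and $\delta$.

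\begin{corollary}\label{COR:iff}
\begin{enumerate}
\item The clean-data envelope $\Phi(\sqrt{\delta^T\Sigma^{-1}\delta}-z_{1-\alpha})$ can be guaranteed by a valid test if and only if every sample with $\varepsilon_i>0$ has a thin gauge.
\item Let $K^{(1)}=K^{(2)}=K$ and $\varepsilon_1,\varepsilon_2>0$. There is a test for which $\lim_nE_{\Delta,Q}\varphi_n$ exists for all $\Delta$, does not depend on $Q\in\mathbb Q$, and is not constant in $\Delta$, if and only if $K$ is thin.
\end{enumerate}
\end{corollary}

\section{One-Sided Alternatives}
\label{SEC:one}

Let $r=1$. When both gauges are thin, the single test based on $T^+_{m,n}$ attains the maximum in Theorem \ref{THM:env} for all $\delta>0$, all $\varepsilon_i$ and all base points. Call a test \emph{efficient} if, on clean data, its rejection probability tends to $\Phi(W(\Delta)/\sqrt\Sigma-z_{1-\alpha})$ for every $\Delta$ with $W(\Delta)\geq0$. The next result limits what any efficient test can withstand.

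\begin{theorem}\label{THM:fail}
Let $r=1$, $\varepsilon_1>0$ and $\varepsilon_2=0$. Suppose that $\Psi_1^TI_F(\theta_{10})^{-1}u_1$ is continuous and unbounded above on $\cX$. For every efficient test $\varphi$,
\[
\sup_{Q_1}\ \limsup_nE_{0,Q}\varphi_n=1
\]
when $Q_1$ ranges over either of the following classes:
\begin{enumerate}
\item $\cQ(K)$, for any thick gauge $K$;
\item the compactly supported distributions with $\liminf_jj^{-1}\log N_j(Q_1)=0$.
\end{enumerate}
\end{theorem}

A distribution in the second class has support of Hausdorff dimension zero, and it belongs to the class of the thin gauge $N_j(Q_1)/N_0(Q_1)$. Under the conditions of the theorem, therefore, no efficient test handles all thin gauges together. A bound on Hausdorff dimension does not suffice either.

\begin{example}[Two normal means with unknown variances]
\normalfont
Take $\psi=\mu_1-\mu_2$, $n=m$ and $\varepsilon_1=\varepsilon_2=\varepsilon>0$. Both variances are unknown, with true value one. For thin gauges, $\Lambda(\delta)=\delta$ for $\delta>0$.

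For thick gauges, the function minimized in Theorem \ref{THM:env} is convex, by (\ref{EQ:proj}) below. By symmetry its minimum is attained with no change in the variances and with mean shifts $\pm\delta/\sqrt2$. Hence $\Lambda(\delta)=0$ for $0<\delta\leq2\sqrt\pi\,\varepsilon$. For larger $\delta$,
\[
\Lambda(\delta)=\delta\sqrt{E\min(Z^2,c^2)},\qquad\mbox{where }E(Z-c)_+=\sqrt2\,\varepsilon/\delta,\quad Z\sim N(0,1).
\]
Table \ref{TAB} compares two classes of the same dimension $1/2$.

\begin{table}[h]
\centering
\caption{Maximin local power for two normal means, $\alpha=0.05$, $\varepsilon=0.5$}
\label{TAB}
\begin{tabular}{|l|cccc|}\hline
$\delta$ & 1 & 2 & 3 & 5\\\hline
$K_j\asymp2^{j/2}j^{0.50}$ & 0.26 & 0.64 & 0.91 & 1.00\\
$K_j\asymp2^{j/2}j^{0.51}$ & 0.05 & 0.07 & 0.27 & 0.88\\\hline
\end{tabular}
\end{table}

By the formulas in Section 4 of \cite{GMBP}, two point masses can shift their one-sided statistic by $\pm\sqrt2\,\varepsilon(1+2\beta)^{3/4}/\sqrt{e\beta}$. For $\beta=\varepsilon=0.5$, its limiting level can thus reach $0.27$, and its power at $\delta=3$ can fall to $0.53$. For $T^+_{m,n}$ these two limits are $0.05$ and $0.91$ under all point masses.
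\end{example}

\section{Detection in White Noise}
\label{SEC:noise}

The same estimates give an exact criterion in the white noise formulation of the detection problem of \cite{LPP}. Let $\xi$ be standard Gaussian white noise on $[0,1)^d$. Suppose that $Y(B)=\mu(B)+\xi(B)$ is observed for all dyadic cubes $B\subset[0,1)^d$.

\begin{theorem}\label{THM:noise}
A gauge $K$ is thin if and only if some event determined by $Y$ has probability zero for $\mu=0$, and probability one for every $\mu=\varepsilon Q$ with $\varepsilon>0$ and $Q\in\cQ(K)$ carried by $[0,1)^d$.
\end{theorem}

Taking $d=1$ and $K_j\asymp j2^{j/2}$ shows that detection already fails for measures carried by sets of Hausdorff dimension at most $1/2$. This is the endpoint between the two ranges quoted in the introduction.

\section{Concluding remarks}
\label{SEC:end}

In the continuous models considered here, stability of the limiting level and power under point contamination requires no loss of efficiency. This remains true up to the boundary (\ref{EQ:series}). Beyond it, the full price of unrestricted contamination has to be paid. The power given up by bounded-influence tests is thus the cost of protection against diffuse contamination.

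The results are asymptotic. The tuning constants were chosen for the proofs, and convergence may be very slow near the boundary, so we do not propose $T_{m,n}$ for small samples. Discrete models such as the Poisson are not covered.

\appendix
\section{Proof of Results}
\label{APP}

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

\subsection{Proof of Theorem \ref{THM:est} and Corollary \ref{COR:wald}}

Write $\tau_n=(1-\eta_n,\theta_n)$, $\tau_0=(1-\eta,\theta_0)$, $F=F_{\theta_n}$ and $G=g_{\tau_n}+\eta_nQ_n$. Since $K$ is thin, $S\to\infty$ and $\ell\to\infty$. Also $S\leq2n^{1/4}$, and each of $\ell$, $b^\ell$ and $|\cP|$ is $S^{o(1)}$.

The sequence $K_jb^{-j}$ is nonincreasing, and it tends to zero because otherwise (\ref{EQ:series}) would converge. Call $D\in\cD_\ell$ \emph{charged} if $Q_n(D)>0$. The union $E_n$ of the charged cubes has Lebesgue measure at most $CK_\ell b^{-\ell}\to0$.

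By Assumption (M), $\tau\mapsto g_\tau$ is twice continuously differentiable into $L^1$, with derivative $s_\tau g_\tau$. On $\mathcal T=[(1-\eta)/2,1]\times\Theta^*$, both $\sqrt{g_\tau}$ and $g_\tau$ are Lipschitz into $L^2$; the latter uses the boundedness of the densities. Moreover
\begin{equation}
\int s_\tau s_\tau^Tg_\tau=\mathrm{diag}\big(1/\kappa,\ \kappa I_F(\theta)\big).
\label{EQ:info}
\end{equation}

\medskip\noindent\emph{The pilot.} We have
\[
E\sum_{D\in\cP}|P_1(D)-G(D)|\leq\sqrt{|\cP|/n'}=o(\rho).
\]
So the sum is at most $\rho$ with probability tending to one, and we work on this event. As $g_{\tau_n}\leq G$, the point $\tau_n$ satisfies (\ref{EQ:pilot}). Therefore $\nu=\tilde g-g_{\tau_n}$ has $\int\nu\geq0$. Put $t=|\tilde\tau-\tau_n|$.

The quotients $(g_{\tau'}-g_\tau)/|\tau'-\tau|$, for $\tau\neq\tau'$ in $\mathcal T$, form a relatively compact subset of $L^1$ whose closure omits zero. Indeed, any sequence of them has a subsequence converging either to another such quotient or to $e^Ts_\tau g_\tau$ with $|e|=1$. These limits are nonzero by identifiability and (\ref{EQ:info}).

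Three consequences follow, uniformly in $\tilde\tau$. First, $\int\nu_+\geq\frac12\|\nu\|_1\geq ct$. Second, $\int_{E_n}|\nu|=o(1)t$ by uniform integrability. Third, if $\bar\nu$ equals the average of $\nu$ on each $D\in\cP$ and zero elsewhere, then $\|\bar\nu-\nu\|_1=o(1)t$. This holds because the averaging operators are contractions of $L^1$ that converge strongly to the identity. Since $G=g_{\tau_n}$ on uncharged cubes,
\[
(c-o(1))\,t\leq\sum_{D\in\cP\ \mathrm{uncharged}}\nu(D)_+
\leq\sum_{D\in\cP}\Big\{\big(\tilde g(D)-P_1(D)\big)_++|P_1(D)-G(D)|\Big\}\leq2\rho .
\]
Thus, with probability tending to one,
\begin{equation}
|\tilde\tau-\tau_n|\leq C\rho .
\label{EQ:good1}
\end{equation}

\medskip\noindent\emph{The set $A$.} Condition on a first block satisfying (\ref{EQ:good1}). The form (\ref{EQ:inner}) defines a finite-dimensional Euclidean space with norm $\|\cdot\|_D$. In this space let $\Gamma$ be the covariance operator of $\wedge_X$ for $X\sim G$. For a positive measure $P$ put
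\[
a_D(P)=\Big\|\int\wedge_x\otimes\wedge_x\,dP(x)\Big\|_{HS}=\Big(\iint\langle\wedge_x,\wedge_y\rangle_D^2\,dP(x)\,dP(y)\Big)^{1/2},
\]
where $HS$ denotes the Hilbert--Schmidt norm. Then $\|\Gamma\|_{op}\leq\|\Gamma\|_{HS}\leq a_D(G)$. The mean of $U_D$ is $e_D=n'\|G-\tilde g\|_D^2$. Splitting $U_D-e_D$ into its linear and degenerate parts gives
\begin{equation}
\mathrm{Var}\,U_D=4n'\langle G-\tilde g,\Gamma(G-\tilde g)\rangle_D+\frac{2n'}{n'-1}\|\Gamma\|_{HS}^2\leq4a_D(G)e_D+4a_D(G)^2 .
\label{EQ:var}
\end{equation}

Put $w_j=b^{j/2}/K_j$, so that $S=\sum_{j\leq J}w_j^2$. Two independent draws from $F$ fall in a common level $j$ subcube of $D$ with probability at most $CF(D)b^{-j}$. Hence
\begin{equation}
a_D(F)^2\leq CF(D)\sum_{j,k\leq J}w_jw_k\,b^{-|j-k|/2}\leq CF(D)S .
\label{EQ:HS}
\end{equation}
Also $0\leq\langle\wedge_x,\wedge_y\rangle_D\leq2n^{1/4}1_D(x)1_D(y)$. The triangle inequality for the Hilbert--Schmidt norm now yields
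\begin{equation}
a_D(G)\leq C\sqrt{F(D)S}+2n^{1/4}\eta_nQ_n(D).
\label{EQ:HSG}
\end{equation}
For the pilot error, use $\nu(B)^2\leq b^{-j}\int_B\nu^2$ for $B\in\cD_j$, together with $\|\nu\|_2\leq C\rho$:
\begin{equation}
n'\sum_{D\in\cD_\ell}\|\nu\|_D^2\leq n\|\nu\|_2^2\sum_{j\leq J}b^{-j/2}w_j\leq CS^{1/8}S^{1/2}=CS^{5/8}.
\label{EQ:plug}
\end{equation}

On an uncharged cube, $G-\tilde g=-\nu$. So the means $e_D$ of the uncharged cubes sum to at most $CS^{5/8}$. By (\ref{EQ:var}) and (\ref{EQ:HSG}), their variances sum to at most $CS^{9/8}$. Chebyshev's inequality shows that $A$ contains an uncharged cube with probability at most $CS^{9/8-3/2}\to0$.

Next put $x_D=\sqrt{n'}\,\eta_nQ_n(D)$, and call $D$ \emph{heavy} if $x_D\geq S^{-1/16}$. By (\ref{EQ:cover}) and the Cauchy--Schwarz inequality,
\begin{equation}
n'\|\eta_nQ_n\|_D^2\geq x_D^2\sum_{j=\ell}^J\frac{b^j}{CK_j^2}\geq\frac{x_D^2(S-b^\ell)}{C}.
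\label{EQ:signal}
\end{equation}
For a heavy cube this is at least $cS^{7/8}$, which dominates (\ref{EQ:plug}). Hence $e_D\geq cx_D^2S\geq2S^{3/4}$ for large $n$. Since $n'\geq\sqrt n$ eventually, (\ref{EQ:HSG}) gives
\[
\frac{a_D(G)}{e_D}\leq CS^{-3/8}+\frac{C}{x_DS}\leq CS^{-3/8}.
\]
By (\ref{EQ:var}), a given heavy cube is left out of $A$ with probability at most $CS^{-3/8}$. There are only $S^{o(1)}$ charged cubes. So, with probability tending to one, $A$ contains every heavy cube and
\begin{equation}
A\subset E_n,\qquad\sqrt n\,\eta_nQ_n(A^c)\leq C\sqrt{n/n'}\,b^\ell S^{-1/16}=S^{-1/16+o(1)} .
\label{EQ:good2}
\end{equation}

\medskip\noindent\emph{The scoring step.} It suffices to prove the result conditionally, along an arbitrary sequence of first and second blocks satisfying (\ref{EQ:good1}) and (\ref{EQ:good2}).

We have $\tilde s\sqrt{\tilde g}\to s_{\tau_0}\sqrt{g_{\tau_0}}$ in $L^2$. The set $A\cup\{|\tilde s|>\ell\}$ has $g_{\tau_0}$-measure tending to zero, by (\ref{EQ:good2}), Markov's inequality and $\|\tilde g-g_{\tau_0}\|_1\to0$. Therefore $v\sqrt{\tilde g}$ has the same $L^2$ limit. So does $v\sqrt{g_{\tau_n}}$, which differs from it by at most $C\ell\rho$ in norm. Let $H_0$ be the matrix (\ref{EQ:info}) at $\tau_0$. Since $\ell^2\eta_nQ_n(A^c)\to0$, we obtain
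\[
H\to H_0,\qquad\int vv^TdG\to H_0,\qquad\int v\,dG\to e_1=(1,0,\ldots,0)^T .
\]

By the definition of $\widehat\tau$,
\[
H(\widehat\tau-\tau_n)=\int v\,d(P_3-G)+\eta_n\int v\,dQ_n+\int v\big\{g_{\tau_n}-\tilde g-(\tau_n-\tilde\tau)^T\tilde s\,\tilde g\big\}.
\]
The last two terms are bounded by $\ell\eta_nQ_n(A^c)$ and $C\ell\rho^2$, and both bounds are $o(n^{-1/2})$. We have $|v|\leq\ell=o(\sqrt n)$, and the third block has size $(1-o(1))n$. Lindeberg's theorem therefore gives
\[
\sqrt n\,(\widehat\tau-\tau_n)\law N\big(0,\ H_0^{-1}(H_0-e_1e_1^T)H_0^{-1}\big).
\]
The $\theta$-block of this covariance matrix is $\{(1-\eta)I_F(\theta_0)\}^{-1}$, which proves the theorem.

For the corollary, independence and the delta method give
\[
\sqrt{\frac{nm}{n+m}}\;\widehat\psi\law N\big(W(\Delta),\Sigma(\bar\eta_1,\bar\eta_2)\big),
\]
and $\widehat\Sigma$ converges in probability to the same covariance matrix. \qedbox

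\subsection{Proof of Lemma \ref{LEM:cantor}}
\label{APP:cantor}

\noindent\emph{Construction.} Let $q^0$ be the density of $Q^0$ and let $O=\{q^0>0\}$. Fix a level $j_0$ at least as large as that of $Q^0$; it will be chosen below. Put $M_{j_0}=1$. For $j\geq j_0$ let
\[
M_{j+1}=bM_j\quad\mbox{if }bM_j\leq K_{j+1}/K_{j_0},\qquad M_{j+1}=M_j\quad\mbox{otherwise}.
\]
Induction using $K_j\leq K_{j+1}\leq bK_j$ gives
\begin{equation}
\frac{K_j}{bK_{j_0}}\leq M_j\leq\frac{K_j}{K_{j_0}} .
\label{EQ:M}
\end{equation}

At level $j_0$, all cubes in $O$ survive. If $M_{j+1}=bM_j$, all children of the surviving level $j$ cubes survive; we call this a \emph{full step}. Otherwise each surviving cube keeps one child, chosen uniformly and independently; we call this a \emph{thinning step}. A level $j_0$ cube $R\subset O$ thus contains $M_j$ survivors of level $j$. Let $q_j$ equal $Q^0(R)b^j/M_j$ on these survivors, and zero off all survivors. Then $q_{j_0}=q^0$.

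The mass of a level $j$ cube does not change after level $j$. So $q_j$ converges weakly, for every outcome, to a probability measure $Q$. At each level, $Q$ is supported in the closures of the survivors, and each closure meets $b$ cubes of that level. By (\ref{EQ:M}), $Q\in\cQ(K,C)$ for a nonrandom $C$. Also $EQ=Q^0$.

\medskip\noindent\emph{An exponential moment.} Let $h\geq c_0>0$ be a function on $O$ that is constant on the cubes defining $Q^0$. Let $(q_j')$ be an independent copy of $(q_j)$, and put $Z_j=\int_Oq_jq_j'/h$. A level $j$ cube in $R$ that survives in both copies contributes
\[
z=\frac{Q^0(R)^2\,b^j}{M_j^2\,h|_R}\ \leq\ z_j:=\frac{b^2\|q^0\|_\infty^2}{c_0}\,\frac{b^j}{K_j^2}
\]
to $Z_j$. Here we used (\ref{EQ:M}), $K_{j_0}\leq b^{j_0}$ and $Q^0(R)\leq\|q^0\|_\infty b^{-j_0}$.

A full step leaves $Z_j$ unchanged. In a thinning step, each contribution $z$ becomes $bz$ with probability $1/b$ and zero otherwise, independently of the others. Hoeffding's lemma gives, in both cases and for $\lambda\geq0$,
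\[
E\big[e^{\lambda Z_{j+1}}\mid q_j,q_j'\big]\leq\exp\big\{(\lambda+\lambda^2b^2z_j/8)Z_j\big\}.
\]
Put $\sigma=\sum_{j\geq j_0}b^2z_j/8$. The numbers $z_j$ do not depend on $j_0$, and $K$ is thick, so $\sigma\to0$ as $j_0\to\infty$. Take $j_0$ large enough that $4\varepsilon^2\sigma\leq1$.

For $k\geq j_0$, start from $\lambda_k=\varepsilon^2$ and set $\lambda_j=\lambda_{j+1}+\lambda_{j+1}^2b^2z_j/8$. Backward induction gives $\lambda_j\leq\varepsilon^2+4\varepsilon^4\sigma\leq2\varepsilon^2$. Since $Z_{j_0}$ is nonrandom and at most $\|q^0\|_\infty/c_0$, we conclude that
\begin{equation}
E\exp\{\varepsilon^2(Z_k-Z_{j_0})\}\leq\exp\{4\varepsilon^4\sigma\|q^0\|_\infty/c_0\}\qquad\mbox{for all }k\geq j_0 .
\label{EQ:moment}
\end{equation}

\medskip\noindent\emph{The distance.} Put $\eta=\varepsilon/\sqrt n\leq1/2$ and $c_0=\frac12\min\{f_\theta(x):x\in\bar O,\ \theta\in\Theta^*\}$. For a density $q$ on $O$, write
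\[
G_{n,\theta,q}=\{(1-\eta)f_\theta-c_01_O\}+\{c_01_O+\eta q\}.
\]
Both summands are nonnegative. Label each observation by the summand from which it came; this can only increase total variation distances. Let $L_q$ be the likelihood ratio of one labelled observation under $q$ relative to $q^0$. With $h=c_0+\eta q^0$,
\[
E_{q^0}\big[L_{q_k}L_{q_k'}\big]=1+\eta^2\int_O\frac{(q_k-q^0)(q_k'-q^0)}h=1+\eta^2(Z_k-Z_{j_0}).
\]
The last equality holds because $q^0/h$ is constant on each $R$, and $q_k$, $q_k'$ and $q^0$ give $R$ the same mass. The displayed quantity is nonnegative. So the chi-square divergence of the labelled $n$-sample mixture from the labelled law under $q^0$ is
\[
E\{1+\eta^2(Z_k-Z_{j_0})\}^n-1\leq E\exp\{\varepsilon^2(Z_k-Z_{j_0})\}-1 .
\]
By (\ref{EQ:moment}), one choice of $j_0$ makes this at most $\gamma^2$ for all $k$, $n$ and $\theta$. This proves the asserted bound with $q_k$ in place of $Q$. As $k\to\infty$, the unlabelled mixtures converge weakly to $E[G_{n,\theta,Q}^{\otimes n}]$. Total variation distance is lower semicontinuous under weak convergence, and the lemma follows. \qedbox

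\subsection{Proof of Theorem \ref{THM:env}}

Norms and inner products of functions with index $i$ are taken in $L^2(F_i)$, and $f_i=f_{\theta_{i0}}$.

\medskip\noindent\emph{Transfer to step distributions.} Let $Q_i^0$ be a step distribution if $K^{(i)}$ is thick, and a point mass otherwise. For every test sequence and every $\Delta$,
\begin{equation}
\begin{aligned}
\liminf_nE_{\Delta,Q^0}\varphi_n&\geq\inf_{Q\in\mathbb Q}\liminf_nE_{\Delta,Q}\varphi_n,\\
\limsup_nE_{\Delta,Q^0}\varphi_n&\leq\sup_{Q\in\mathbb Q}\limsup_nE_{\Delta,Q}\varphi_n .
\end{aligned}
\label{EQ:transfer}
\end{equation}
To see this, apply Lemma \ref{LEM:cantor} independently in each sample with a thick gauge. For all large $n$, the average of $E_{\Delta,Q}\varphi_n$ over the random $Q$ is within $2\gamma$ of $E_{\Delta,Q^0}\varphi_n$. Apply Fatou's lemma to $\varphi_n$ and to $1-\varphi_n$, and let $\gamma\to0$.

\medskip\noindent\emph{Local asymptotic normality.} We use the following standard fact \citep[Lemma 3.10.11]{VW}. If probability densities $p_n$ and $f$ satisfy $\sqrt n(\sqrt{p_n}-\sqrt f)\to\frac12g\sqrt f$ in $L^2$, then under $f$,
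\[
\sum_{k\leq n}\log\frac{p_n}{f}(X_k)=\frac1{\sqrt n}\sum_{k\leq n}g(X_k)-\frac12\int g^2f+o_P(1).
\]
For sample $i$, contaminated by a step density $q_i$, the condition holds with
\begin{equation}
g_i=\Delta_i^Tu_i+\varepsilon_i(q_i/f_i-1).
\label{EQ:score}
\end{equation}
Indeed, the uncontaminated part $p_n^\circ=(1-\eta_i)f_{\theta_i}$ contributes $\Delta_i^Tu_i-\varepsilon_i$. The remainder is $\sqrt{n_i}(\sqrt{p_n}-\sqrt{p_n^\circ})=\varepsilon_iq_i/(\sqrt{p_n}+\sqrt{p_n^\circ})$, which tends to $\varepsilon_iq_i/(2\sqrt{f_i})$ uniformly on the compact support of $q_i$.

Consider two sequences of two-sample laws with scores $(g_1,g_2)$ and $(g_1',g_2')$, and put $\varrho^2=\sum_i\|g_i'-g_i\|^2$. By Le Cam's lemmas they are mutually contiguous, and their log likelihood ratio is asymptotically $N(-\varrho^2/2,\varrho^2)$ under the first. Hence their total variation distance tends to $2\Phi(\varrho/2)-1$. By the Neyman--Pearson lemma, a test of asymptotic level $\alpha$ for the first has asymptotic power at most $\Phi(\varrho-z_{1-\alpha})$ under the second.

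\medskip\noindent\emph{A projection.} Let
\[
\mathcal C_i=\Big\{k\in L^2(F_i):\int k\,dF_i=0,\ \int k_+\,dF_i\leq\varepsilon_i^*\Big\}.
\]
For centred $y$ put $\zeta=[y]_{\varepsilon_i^*}$ and $k=y-\zeta$. Then $k\in\mathcal C_i$. If $\varepsilon_i^*>0$, then for all $k'\in\mathcal C_i$,
\begin{equation}
\langle\zeta,k'\rangle\leq\varepsilon_i^*(c''-c')=\langle\zeta,k\rangle .
\label{EQ:support}
\end{equation}
So $k$ is the projection of $y$ on the convex set $\mathcal C_i$. This is also true if $\varepsilon_i^*=0$, when $\mathcal C_i=\{0\}$. Therefore
\begin{equation}
\big\|[t_i^Tu_i]_{\varepsilon_i^*}\big\|=\mathrm{dist}(t_i^Tu_i,\mathcal C_i).
\label{EQ:proj}
\end{equation}
This distance is continuous in $t_i$ and at least $\int|t_i^Tu_i|\,dF_i-2\varepsilon_i^*$, so the minimum defining $\Lambda=\Lambda(\delta)$ is attained. Fix a minimizer $t$. Let $\zeta_i$, $k_i$ and, when $\varepsilon_i^*>0$, $c_i'$ and $c_i''$ be the corresponding quantities. Products containing a factor $\varepsilon_i^*=0$ are read as zero.

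Varying $t$ within $\{W=\delta\}$ while holding the $k_i$ fixed, and then using (\ref{EQ:support}), we find
\begin{equation}
\sum_i\langle\zeta_i,\Delta_i^Tu_i\rangle=
\begin{cases}
0,&W(\Delta)=0,\\
\Lambda^2+\sum_i\varepsilon_i^*(c_i''-c_i'),&W(\Delta)=\delta .
\end{cases}
\label{EQ:drift}
\end{equation}

\medskip\noindent\emph{The bound on power.} We compare $\Delta=0$ with $\Delta=t$. In a sample with a thin gauge, use the same point mass under both hypotheses. Such a sample arises from a clean one by a randomization that does not involve $\Delta$. For an upper bound on power we may therefore treat it as clean.

In a sample with $\varepsilon_i^*>0$, write $k_i=\varepsilon_i^*(h_i-h_i')$, where
\[
\varepsilon_i^*h_i=(k_i)_++\varepsilon_i^*-\int(k_i)_+\,dF_i,\qquad
\varepsilon_i^*h_i'=(k_i)_-+\varepsilon_i^*-\int(k_i)_-\,dF_i .
\]
Both $h_i$ and $h_i'$ are probability densities relative to $F_i$ and belong to $L^2(F_i)$. They can be approximated in that space by $q_i/f_i$ and $q_i'/f_i$, with $q_i$ and $q_i'$ step densities. For this, restrict $h_if_i$ to a large finite union of cubes with closures in $\cX$, where $f_i$ lies between positive constants. Then average over small cubes and normalize. The same applies to $h_i'$.

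Use $q_i$ with $\Delta=0$, and $q_i'$ with $\Delta=t$. By (\ref{EQ:score}), the difference of the scores is arbitrarily close to $t_i^Tu_i-k_i=\zeta_i$. Hence $\varrho$ is arbitrarily close to $\Lambda$. By (\ref{EQ:transfer}), a valid test has asymptotic level $\alpha$ under the first sequence and lower limiting power at least $\pi_\varphi(\delta)$ under the second. Thus $\pi_\varphi(\delta)\leq\Phi(\Lambda-z_{1-\alpha})$.

\medskip\noindent\emph{Attainment.} If $\Lambda=0$, take $\varphi_n\equiv\alpha$. Suppose $\Lambda>0$. When $\varepsilon_i^*>0$, let $V_i$ be $n_i^{-1/2}$ times the sum of the bounded centred function $\zeta_i$ over sample $i$. When $\varepsilon_i^*=0$, let
\[
V_i=\sqrt{n_i}\;t_i^TI_F(\theta_{i0})(\widehat\theta_i-\theta_{i0}),
\]
with the estimator of Section \ref{SEC:thin}; if $\varepsilon_i=0$, any thin gauge may be used for it. By Lindeberg's theorem and Theorem \ref{THM:est}, $V_1+V_2$ is asymptotically normal with variance $\Lambda^2$ and mean
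\[
\sum_i\langle\zeta_i,\Delta_i^Tu_i\rangle+\sum_i\varepsilon_i^*\int\zeta_i\,dQ_i .
\]
Put $c^*=\sum_i\varepsilon_i^*c_i''$. By (\ref{EQ:drift}), the mean is at most $c^*$ if $W(\Delta)=0$, and at least $c^*+\Lambda^2$ if $W(\Delta)=\delta$. The test that rejects when $V_1+V_2>c^*+z_{1-\alpha}\Lambda$ is therefore valid and attains the bound. This argument placed no restriction on $Q_i$ in a sample with a thick gauge, which proves the last assertion. \qedbox

\subsection{Proof of Corollary \ref{COR:iff}}

For $\varepsilon_1^*=\varepsilon_2^*=0$, the minimum in Theorem \ref{THM:env} is $\delta^T\Sigma^{-1}\delta$. It is attained at
\begin{equation}
t_1=\sqrt\omega\,I_F(\theta_{10})^{-1}\Psi_1\Sigma^{-1}\delta,\qquad t_2=\sqrt{1-\omega}\,I_F(\theta_{20})^{-1}\Psi_2\Sigma^{-1}\delta .
\label{EQ:lf}
\end{equation}
Both vectors are nonzero. Clipping with $\varepsilon_i^*>0$ strictly reduces the norm of a nonzero centred variable, so it strictly reduces the minimum. This proves part 1.

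In part 2, Corollary \ref{COR:wald} supplies the test when $K$ is thin. Let $K$ be thick, and suppose that $E_{\Delta,Q}\varphi_n\to\pi(\Delta)$ for all $Q\in\mathbb Q$. By (\ref{EQ:transfer}), the same holds for all pairs of step distributions. If $\Delta'$ is close to $\Delta$, then $(\Delta_i'-\Delta_i)^Tu_i\in\mathcal C_i$ for $i=1,2$. As in the preceding proof, step distributions can then be chosen under $\Delta$ and $\Delta'$ that make $\varrho$ arbitrarily small. Since $|\pi(\Delta)-\pi(\Delta')|\leq2\Phi(\varrho/2)-1$, the function $\pi$ is locally constant, and hence constant. \qedbox

\subsection{Proof of Theorem \ref{THM:fail}}

Take $t$ from (\ref{EQ:lf}) with $\delta=\sqrt\Sigma$, so that $\sum_i\|t_i^Tu_i\|^2=1$. Let $L_n$ be the clean-data log likelihood ratio of $\Delta=t$ to $\Delta=0$. Put $a=z_{1-\alpha}-1/2$ and $\varphi_n^*=1\{L_n>a\}$. On clean data, $\varphi_n$ and $\varphi_n^*$ have the same limiting rejection probabilities at $\Delta=0$ and at $\Delta=t$. Therefore
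\[
E_0\big[|\varphi_n^*-\varphi_n|\,|e^{L_n}-e^a|\big]=(E_t-e^aE_0)(\varphi_n^*-\varphi_n)\to0 .
\]
As $L_n$ has a continuous limit law, $\varphi_n-\varphi_n^*\to0$ in probability. By contiguity, (\ref{EQ:score}) and Le Cam's third lemma, the level under a step distribution $Q_1^0$ tends to
\[
\Phi\Big(\varepsilon_1\int t_1^Tu_1\,dQ_1^0-z_{1-\alpha}\Big).
\]
Fix $\gamma\in(0,1)$. Since $t_1^Tu_1$ is continuous and unbounded above, there is a dyadic cube $R$, with closure in $\cX$, such that this limit exceeds $1-\gamma/2$ for every step distribution on $R$. Part 1 now follows from (\ref{EQ:transfer}).

For part 2, start from the uniform distribution on $R$ and run the construction of Section \ref{APP:cantor} with a different, nonrandom schedule of steps. At the start of stage $k$, the current distribution is one of finitely many step distributions on $R$. Choose a sample size $n^{(k)}\geq k$ at which the level exceeds $1-\gamma/2$ for all of them. Make full steps until the number $M$ of survivors is at least $(n^{(k)})^2/\gamma$; this does not change the distribution. Then make thinning steps until the level is at least $k\log(bM)$, and begin the next stage. The limit $Q_1$ satisfies $\liminf_jj^{-1}\log N_j(Q_1)=0$.

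Condition on the start of stage $k$. The parts of $Q_1$ that descend from the $M$ survivors are independent, each has mass $1/M$, and the mean of each is uniform on its cube. An outlier can be drawn by choosing a survivor uniformly and then sampling from its part. When all outliers choose different survivors, their averaged joint law is the same as under the current step distribution. At sample size $n^{(k)}$, this fails with probability at most $(n^{(k)})^2/(2M)\leq\gamma/2$.

The level at $n^{(k)}$, averaged over $Q_1$, is therefore at least $1-\gamma$ for every $k$. By Fatou's lemma applied to $1-\varphi_n$, some realization $Q_1$ has $\limsup_nE_{0,Q}\varphi_n\geq1-\gamma$. \qedbox

\subsection{Proof of Theorem \ref{THM:noise}}

Let $K$ be thin. Use (\ref{EQ:inner}) with $\ell=0$ and $D=[0,1)^d$, and put
\[
U_J=\|Y\|_D^2-E\|\xi\|_D^2,\qquad S_J=\sum_{j\leq J}b^j/K_j^2 .
\]
The calculation (\ref{EQ:HS}), for Lebesgue measure on $D$, bounds the squared Hilbert--Schmidt norm of the covariance of $\xi$ by $CS_J$. So $U_J$ has mean $e_J=\|\mu\|_D^2$ and variance at most $C(e_J\sqrt{S_J}+S_J)$. For $\mu=\varepsilon Q$ we have $e_J\geq cS_J$, as in (\ref{EQ:signal}), with $c$ depending on $\mu$. By Chebyshev's inequality, the rule $U_J>S_J^{3/4}$ errs with probability $O(S_J^{-1/2})$, both for $\mu=0$ and for each such $\mu$. Choose $J(k)$ with $S_{J(k)}\geq4^k$. By the Borel--Cantelli lemma, the event that $U_{J(k)}>S_{J(k)}^{3/4}$ for all large $k$ has the required properties.

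Let $K$ be thick. Use the construction of Section \ref{APP:cantor} with $Q^0$ uniform on $[0,1)^d$, $h\equiv1$ and $\varepsilon=1$. Since $EQ=Q^0$, almost surely $Q$ gives no mass to the boundary of any dyadic cube. Hence $Q(B)=\int_Bq_k$ for $B\in\cD_k$. Consider the law of $Y$ averaged over $\mu=Q$. On the observations of level $k$, its likelihood ratio relative to pure noise has second moment $Ee^{Z_k}$, which is bounded in $k$ by (\ref{EQ:moment}). These likelihood ratios form a martingale bounded in $L^2$. So the averaged law is absolutely continuous with respect to the law of pure noise, and the required event cannot exist. \qedbox

\end{document}
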